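# Exact Greedy Subspace Selection: A Rado–Edmonds Theorem on the Real Vector Lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy algorithm solves principal component analysis (PCA) exactly, while submodularity explains only an approximation guarantee. We determine all objectives and constraints on the subspaces of $\mathbb R^d$ that share this exactness. As in matroid theory, we require exactness under linear perturbations: the algorithm must be optimal in every dimension after the PCA objective of any data set is added. We encode constraints by the value $-\infty$ and assume only upper semicontinuity.

We prove that every such problem splits into orthogonal blocks. Each block is a PCA problem, contributes at most one direction, or is a plane. The blocks interact only through the numbers of directions selected from them, and this interaction is a well-layered set function. The converse also holds.

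For bounded upper semicontinuous objectives, we show that nested optima in just two nontrivial dimensions, for all added data, already force the PCA form in those dimensions. Consequently, among continuous nondecreasing scores of the squared projection length, only the affine ones have such nested optima for every data set of unit vectors.

## 1 Introduction

**Background and motivation.** Many learning methods summarize data by a subspace. Given a function $f$ on the subspaces of $\mathbb R^d$ and data $u_1,\dots,u_N$, consider

$$
\text{maximize}\quad f(X)+\sum_{i=1}^N\|\Pi_Xu_i\|^2\qquad\text{subject to}\quad \dim X=k, \tag{1.1}
$$

where $\Pi_X$ is the orthogonal projection onto $X$. We allow $f(X)=-\infty$, so $f$ describes both an objective and a constraint. The choice $f=0$ gives PCA. Setting $f=0$ on the spans of dictionary atoms and $f=-\infty$ elsewhere gives sparse dictionary selection.

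The greedy algorithm enlarges the current subspace by the best available direction. For PCA, one run produces an optimum of every dimension. Nakashima and Maehara [15] asked why greedy selection succeeds on these problems, and which other objectives and constraints behave in the same way. This paper answers the exact version of their question: *for which $f$ does the greedy algorithm solve (1.1) for all data and all $k$?*

**Existing approach.** Most analyses use a form of submodularity [3, 11, 15]. In particular, the directional DR-submodularity of [15] covers PCA and gives the factor $1-1/e$. This does not distinguish PCA from problems on which the greedy algorithm is only approximate.

Maehara and Nakashima [14] later introduced valuated supermatroids as a sufficient condition for exactness. They verified the condition for PCA with one data point and conjectured it for general data. To our knowledge, no necessary and sufficient condition was known.

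**Our approach.** On a finite ground set, the corresponding question has classical answers. The Rado–Edmonds theorem [6, 16] characterizes matroids among hereditary families by greedy optimality for all weights. Dress and Wenzel [5] and Dress and Terhalle [4] characterize set functions by greedy optimality after adding arbitrary weights.

On subspaces, the role of the weights is played by $\operatorname{tr}(A\Pi_X)$, which is the data term in (1.1). Some perturbation requirement is needed for a structure theorem: any bounded function can be made greedily solvable by raising its values along one chain of subspaces.

The new feature is that projections need not commute. Off-diagonal perturbations force the problem to decompose orthogonally. Inside an indecomposable part of dimension at least three that admits two selections, they force the feasible points and lines to be closed under the constructions of projective geometry. A convexity argument then shows that the objective on that part is a PCA objective.

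**Our contributions.**

1. We classify all upper semicontinuous $f$ for which the greedy algorithm solves (1.1) for all data and all dimensions (Theorem 5). The classification reduces the question exactly to the finite theory of [4].
2. For bounded upper semicontinuous $f$, we prove that nested optima for all data in two fixed dimensions $1\le k<l\le d-1$ force the PCA form in those dimensions (Theorem 6).
3. We apply these results to generalized PCA, finite dictionaries, and closed hereditary constraints (Section 4). The application to generalized PCA does not assume that a PCA term can be added.

Proofs are collected in the Appendix.

**Related work.** Failures of greedy selection or of nestedness have been shown for individual problems. These include sparse PCA [1], robust subspace recovery and trace ratio problems [13, 17], and worst-case PCA [8]. Zhang et al. [19] show that forward regression is optimal on orthogonal dictionaries under a cardinality constraint. Vince [18] extends the Rado–Edmonds theorem to Coxeter matroids, which are finite objects.

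The proof of Theorem 6 uses Gleason's theorem [9]. The proof of Theorem 5 uses only standard linear algebra, convex analysis and projective geometry.

## 2 Preliminaries

Let $H$ be a real Euclidean space of dimension $d$. We write $\mathcal L(H)$ for its lattice of subspaces and $\mathcal L_k(H)$ for the subspaces of dimension $k$. The embedding $X\mapsto\Pi_X$ makes these sets compact. A lower case letter denotes both a line and a unit vector spanning it. The symbols $\oplus$ and $\ominus$ denote orthogonal sum and relative orthogonal complement.

An *objective* is an upper semicontinuous (u.s.c.) function $f\colon\mathcal L(H)\to\mathbb R\cup\{-\infty\}$ with $f(0)=0$. A subspace is *feasible* if its value is finite. The *rank* $r$ of $f$ is the largest dimension of a feasible subspace. A closed family containing $0$ is identified with the objective that is $0$ on the family and $-\infty$ elsewhere.

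For a symmetric operator $A$, put

$$
f_A(X)=f(X)+\langle A,\Pi_X\rangle,\qquad \langle A,B\rangle=\operatorname{tr}(AB).
$$

Problem (1.1) corresponds to $A=\sum_i u_iu_i^\top$. Adding a multiple of $I$ to $A$ does not affect comparisons within one dimension. We may therefore quantify over all symmetric $A$ instead of all data sets.

> **Algorithm 1** Greedy subspace selection.
> 1. Set $X_0=0$.
> 2. For $i=1,\dots,k$, let $X_i$ maximize $f_A$ among the feasible $i$-dimensional subspaces containing $X_{i-1}$.
> 3. Return $X_k$.

An *optimal flag* for $f_A$ is a chain $X_0\subset\dots\subset X_r$ of feasible subspaces in which each $X_k$ maximizes $f_A$ on $\mathcal L_k(H)$. For $f=0$, leading eigenvectors of $A$ give an optimal flag [7].

Let $E$ be finite, and let $g\colon2^E\to\mathbb R\cup\{-\infty\}$ satisfy $g(\emptyset)=0$. We call $g$ *well-layered* if the following holds for every $\eta\in\mathbb R^E$: greedily adding elements for $g(S)+\sum_{e\in S}\eta_e$, with any tie-breaking, produces a feasible optimum of every cardinality up to the largest feasible one.

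This is the notion of Dress and Terhalle [4], with the convention that no intermediate layer is empty. They characterize it by exchange conditions. For example, the function that is $0$ on the independent sets of a matroid and $-\infty$ elsewhere is well-layered.

## 3 Greedy-exact functions on the vector lattice

**Definition 1 (Greedy-exactness).** An objective $f$ of rank $r$ is *greedy-exact* if, for every $A$ and every $k\le r$, every run of Algorithm 1 completes $k$ steps and returns a maximizer of $f_A$ on $\mathcal L_k(H)$.

For such an objective, the best of $X_0,\dots,X_k$ also solves the problem with the constraint $\dim X\le k$. The next proposition shows that the tie-breaking rule is immaterial.

**Proposition 2.** An objective $f$ is greedy-exact if and only if $f_A$ has an optimal flag for every $A$. In that case, every maximizer of $f_A$ in a dimension $k\le r$ belongs to an optimal flag.

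There are three evident sources of greedy-exact objectives. One is PCA. In the other two, only one step of the algorithm involves a choice.

**Definition 3 (Block).** A *block* consists of a nonzero subspace $W$ and an objective $\varphi$ on $\mathcal L(W)$ of one of the following types. The rank $s$ of $\varphi$ is the *capacity* of the block.

- *Principal:* $0\le s\le\dim W$, and there is a symmetric $B$ such that $\varphi(X)=\langle B,\Pi_X\rangle$ whenever $\dim X\le s$.
- *Single-choice:* $s=1$, and $\varphi$ is otherwise arbitrary.
- *Planar:* $s=\dim W=2$, and $\varphi$ is arbitrary on lines, with at least one feasible line.

For a planar block, we normalize $\varphi(W)$ using

$$
\gamma=\inf_{\operatorname{tr}A=0}\ 2\max_{u\in\mathcal L_1(W)}\varphi_A(u),
$$

where $A$ acts on $W$. If $\gamma$ is finite, the block is *balanced* and we require $\varphi(W)=\gamma$. Otherwise it is *unbalanced* and we require $\varphi(W)=0$.

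**Definition 4 (Block sum and skeleton).** Let $(W_i,\varphi_i)$ be blocks of capacities $s_i$ with $H=W_1\oplus\dots\oplus W_m$. Let $\omega\colon\prod_i\{0,\dots,s_i\}\to\mathbb R\cup\{-\infty\}$ satisfy $\omega(0)=0$. Their *block sum* is

$$
f(X_1\oplus\dots\oplus X_m)=\sum_{i=1}^m\varphi_i(X_i)+\omega(\dim X_1,\dots,\dim X_m)\qquad(X_i\subseteq W_i), \tag{3.1}
$$

with $f=-\infty$ on subspaces that do not split in this way.

Take disjoint sets $E_i$ with $|E_i|=s_i$. The *skeleton* of the block sum is the set function

$$
\tilde\omega(S)=\omega(|S\cap E_1|,\dots,|S\cap E_m|)
$$

on $\bigcup_iE_i$, with one modification. For each unbalanced planar block, write $E_i=\{e_i,e_i'\}$ and set $\tilde\omega(S)=-\infty$ whenever $S\cap E_i=\{e_i'\}$.

Our main result says that this construction is exhaustive.

**Theorem 5 (Classification).** An upper semicontinuous function $f\colon\mathcal L(\mathbb R^d)\to\mathbb R\cup\{-\infty\}$ with $f(0)=0$ is greedy-exact if and only if it is a block sum with a well-layered skeleton.

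No monotonicity, submodularity or smoothness is assumed. The feasible family need not be closed or hereditary.

Theorem 5 uses optimality in every dimension. For bounded objectives, two dimensions suffice.

**Theorem 6 (Two dimensions).** Let $1\le k<l\le d-1$, and let $f$ be a bounded u.s.c. real function on $\mathcal L_k(\mathbb R^d)\cup\mathcal L_l(\mathbb R^d)$. The following are equivalent.

1. For every $A$, some $k$-dimensional maximizer of $f_A$ is contained in some $l$-dimensional maximizer.
2. There are a symmetric $B$ and constants $c_k,c_l$ such that $f(X)=\langle B,\Pi_X\rangle+c_{\dim X}$.

In particular, suppose that Algorithm 1 is optimal for a bounded objective and all data at a *single* budget $l$ with $2\le l\le d-1$. Its first step is always optimal, so Theorem 6 applies with $k=1$. Hence the objective is a PCA objective, up to a constant, on the $l$-dimensional subspaces.

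## 4 Examples

### 4.1 Principal component analysis

Without constraints other than the dimension, only one principal block can occur.

**Corollary 7.** Let $d\ge3$ and $2\le r\le d$. Let $f$ be an objective that is finite exactly on the subspaces of dimension at most $r$. Then $f$ is greedy-exact if and only if $f(X)=\langle B,\Pi_X\rangle+c_{\dim X}$ on these subspaces, for some symmetric $B$ and constants $c_j$.

The generalized PCA of [15] scores a data point by a concave function $\rho$ of $\|\Pi_Xu\|^2$. Robust subspace recovery on unit vectors has the same form with the convex function $\rho(t)=-\sqrt{1-t}$. The next result covers both, and adds no PCA term to the objective.

**Corollary 8.** Let $\rho\colon[0,1]\to\mathbb R$ be continuous and nondecreasing, and fix $1\le k<l\le d-1$. The function $\sum_i\rho(\|\Pi_Xu_i\|^2)$ has nested maximizers in dimensions $k$ and $l$ for every finite list of unit vectors if and only if $\rho$ is affine.

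### 4.2 Sparse dictionary selection

Let $V$ be a finite set of lines, and let $\mathcal L(V)$ be the family of spans of its subsets. On this family, Algorithm 1 is forward regression with several target vectors.

A set of lines spanning a plane $W$ is *scalable* if $\frac12\Pi_W$ is a convex combination of their projections. This is the planar case of the scalable frames of [12].

**Corollary 9.** Suppose that $V$ is finite and spans at least three dimensions. The following are equivalent.

1. Algorithm 1 is optimal on $\mathcal L(V)$ for $k=2$ and all data sets.
2. $\mathcal L(V)$ is greedy-exact.
3. $V$ is a union of mutually orthogonal sets, each a single line or a scalable planar set.

A planar set containing two orthogonal lines is scalable. Thus exactness is compatible with mutual coherence arbitrarily close to one.

### 4.3 Matroid-type constraints

Theorem 5 allows matroid constraints between orthogonal blocks. For example, select $X_i\subseteq W_i$ from principal blocks, and impose upper bounds on $\sum_{i\in J}\dim X_i$ for $J$ in a laminar family. The skeleton is a laminar matroid, so the greedy algorithm is exact.

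These families are not hereditary in the whole vector lattice, because a line mixing two blocks is infeasible. Requiring heredity there leaves very few constraints.

**Corollary 10.** Let $\mathcal F$ be a closed lower set of $\mathcal L(\mathbb R^d)$ of rank $r\ge2$. Then $\mathcal F$ is greedy-exact if and only if $\mathcal F=\{X\subseteq W:\dim X\le r\}$ for some subspace $W$.

## 5 Conclusion

We classified the upper semicontinuous subspace selection problems over $\mathbb R$ on which the greedy algorithm is exact for all added data and all dimensions. Apart from blocks with only one nontrivial choice, the continuous part of such a problem is PCA. The remaining part is a finite well-layered function.

Our results concern optimality and do not address the cost of a greedy step. Two classification problems remain open. One is the complex case. The other is to classify general constraints when only the final output at one budget must be optimal.

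## References

[1] M. Asteris, D. Papailiopoulos, A. Kyrillidis, and A. G. Dimakis. Sparse PCA via bipartite matchings. arXiv:1508.00625, 2015.

[2] H. S. M. Coxeter. *The Real Projective Plane*. 3rd edition, Springer, 1993.

[3] A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, 2011.

[4] A. W. M. Dress and W. Terhalle. Well-layered maps: A class of greedily optimizable set functions. *Applied Mathematics Letters*, 8(5):77–80, 1995.

[5] A. W. M. Dress and W. Wenzel. Valuated matroids: A new look at the greedy algorithm. *Applied Mathematics Letters*, 3(2):33–35, 1990.

[6] J. Edmonds. Matroids and the greedy algorithm. *Mathematical Programming*, 1:127–136, 1971.

[7] K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proceedings of the National Academy of Sciences*, 35:652–655, 1949.

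[8] A. Fries, M. Reichstein, D. Blei, and J. Peters. Worst-case low-rank approximations. arXiv:2603.11304, 2026.

[9] A. M. Gleason. Measures on the closed subspaces of a Hilbert space. *Journal of Mathematics and Mechanics*, 6:885–893, 1957.

[10] J.-B. Hiriart-Urruty and C. Lemaréchal. *Fundamentals of Convex Analysis*. Springer, 2001.

[11] A. Krause and V. Cevher. Submodular dictionary selection for sparse representation. In *ICML*, 2010.

[12] G. Kutyniok, K. A. Okoudjou, F. Philipp, and E. K. Tuley. Scalable frames. *Linear Algebra and its Applications*, 438:2225–2238, 2013.

[13] G. Lerman and T. Maunu. An overview of robust subspace recovery. *Proceedings of the IEEE*, 106(8):1380–1410, 2018.

[14] T. Maehara and S. Nakashima. Rank axiom of modular supermatroids: A connection with directional DR submodular functions. arXiv:2009.00200, 2020.

[15] S. Nakashima and T. Maehara. Subspace selection via DR-submodular maximization on lattices. arXiv:1805.07455, 2018.

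[16] R. Rado. Note on independence functions. *Proceedings of the London Mathematical Society (3)*, 7:300–320, 1957.

[17] T. Szwagier and X. Pennec. Nested subspace learning with flags. arXiv:2502.06022, 2025.

[18] A. Vince. The greedy algorithm and Coxeter matroids. *Journal of Algebraic Combinatorics*, 11:155–178, 2000.

[19] Z. Zhang, Y. Wang, E. K. P. Chong, A. Pezeshki, and L. Scharf. Subspace selection for projection maximization with matroid constraints. arXiv:1507.04822, 2015.

# Appendix

## A Proofs

### A.1 Value functions and basic operations

Let $g\colon\mathcal L(H)\to\mathbb R\cup\{-\infty\}$ be u.s.c. and not identically $-\infty$. Its *value function* is $h_g(A)=\max_Xg_A(X)$. To apply this to one dimension, we set $g=-\infty$ in the other dimensions.

The function $h_g$ is convex and Lipschitz, hence differentiable almost everywhere. We use three standard facts.

- The subdifferential $\partial h_g(A)$ is the convex hull of the projections $\Pi_X$ of the maximizers $X$ of $g_A$ [10].
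- If $A_t$ is a smooth curve and $h_g(A_t)$ is differentiable at $t$, its derivative is $\langle\dot A_t,\Pi_X\rangle$ for any maximizer $X$. We call this the *envelope rule*.
- A Lipschitz function whose derivative in a fixed direction vanishes almost everywhere is invariant under translation in that direction.

**Lemma 11.** Let $g$ and $g'$ be as above.

(a) If $A_n\to A$, $X_n\to X$, and $X_n$ maximizes $g_{A_n}$, then $X$ maximizes $g_A$.

(b) Suppose that $\langle C,\Pi_X\rangle$ attains its maximum over the feasible $X$, and let $\mathcal D$ be the set where it does. As $t\to\infty$, every limit point of maximizers of $g_{A+tC}$ belongs to $\mathcal D$ and maximizes $g_A$ on $\mathcal D$.

(c) For every $X$, we have $g(X)=\inf_A\,[h_g(A)-\langle A,\Pi_X\rangle]$. In particular, $h_g=h_{g'}+c$ implies $g=g'+c$.

(d) If $g_A$ and $g'_A$ have a common maximizer for almost every $A$ in an open set, then $h_g-h_{g'}$ is locally constant there.

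*Proof.* Part (a) follows from upper semicontinuity.

For (b), let $M$ be the maximum and let $X_t$ maximize $g_{A+tC}$. For $X\in\mathcal D$,

$$
g_A(X_t)\ge g_A(X)+t\,(M-\langle C,\Pi_{X_t}\rangle)\ge g_A(X).
$$

Since $g_A$ is bounded above, $\langle C,\Pi_{X_t}\rangle\to M$. Upper semicontinuity now gives the claim.

For (c), the infimum is clearly at least $g(X)$. Taking $A=t(2\Pi_X-I)$ gives

$$
h_g(A)-\langle A,\Pi_X\rangle=\max_Y\,[g(Y)-t\|\Pi_Y-\Pi_X\|_F^2].
$$

This Moreau envelope decreases to $g(X)$ as $t\to\infty$.

In (d), the two gradients agree almost everywhere. ∎

**Proof of Proposition 2.** If $f$ is greedy-exact, a run of $r$ steps is an optimal flag.

Conversely, suppose that optimal flags always exist, and let $X$ maximize $f_A$ in its dimension. For $\varepsilon>0$, it is the unique maximizer of $f_{A+\varepsilon\Pi_X}$ in that dimension, so it lies in an optimal flag for this function. Letting $\varepsilon\to0$ and using Lemma 11(a), we obtain an optimal flag for $f_A$ through $X$. By induction, every greedy step reaches a maximizer in the next dimension. ∎

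**Lemma 12.** If $f$ is greedy-exact of rank $r$, so are the following.

(a) The *$C$-face* of $f$, obtained by keeping in each dimension only the feasible maximizers of $\langle C,\Pi_X\rangle$, provided that these maxima are attained.

(b) The closure of the feasible family of $f$.

(c) The family of subspaces of dimension at most $r$ that maximize $f_A$ in their dimension, for any fixed $A$.

*Proof.* In each case we take a limit of optimal flags of $f$. Part (a) follows from Lemma 11(b).

For (b), use $f_{tC}$ with $t\to\infty$. A maximizer $X_t$ and a feasible $X$ of the same dimension satisfy

$$
\langle C,\Pi_{X_t}\rangle\ge\langle C,\Pi_X\rangle+(f(X)-\max f)/t.
$$

Hence a limit flag is optimal for $C$ on the closure.

For (c), use $f_{A+\varepsilon C}$ with $\varepsilon\downarrow0$. A maximizer $X_\varepsilon$ satisfies $\langle C,\Pi_{X_\varepsilon}\rangle\ge\langle C,\Pi_X\rangle$ for every maximizer $X$ of $f_A$ in the same dimension. Its limit points maximize $f_A$ by Lemma 11(a). ∎

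For a family $\mathcal F$, write $\mathcal F_k$ for its members of dimension $k$.

**Lemma 13.** Let $\mathcal F$ be a closed greedy-exact family, and let $W$ be contained in the span of $\mathcal F_k$. If $\Pi_W$ commutes with $\Pi_X$ for all $X\in\mathcal F_k$, then it commutes with $\Pi_Y$ for all $Y\in\mathcal F$ of dimension at least $k$.

*Proof.* By Proposition 2 with $A=0$, every member of $\mathcal F$ lies in a feasible flag of full rank. Thus the span of $\mathcal F_j$ increases with $j$ up to the rank, and it suffices to treat $Y\in\mathcal F_{k+1}$.

Write $Y=X\oplus y$ with $X\in\mathcal F_k$. Decompose the unit vector $y$ as $w+n$ with $w\in W$ and $n\in W^\perp$. We are done if either vector is zero, so suppose that both are nonzero.

There is $X'\in\mathcal F_k$ with $w'=\Pi_{X'}w\ne0$. Commutation gives $w'\in X'\cap W$. Put $C=w'n^\top+nw'^\top$. Then $\langle C,\Pi_Z\rangle=0$ for all $Z\in\mathcal F_k$, whereas

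$$
\langle C,\Pi_Y\rangle=2\|w'\|^2\|n\|^2>0.
$$

The subspace $X'$ is optimal for $C$, so it extends to an optimal $X'\oplus y'$. But $y'\perp w'$, so this extension has value zero. This is a contradiction. ∎

### A.2 Rank two

A nonempty set of lines is *irreducible in $W$* if it spans $W$ and cannot be partitioned into two nonempty mutually orthogonal sets. Equivalently, there is no subspace $0\ne W'\subsetneq W$ such that each of the lines lies in $W'$ or is orthogonal to $W'$.

**Lemma 14.** Let $\dim H\ge3$, and let $\mathcal F$ be a closed greedy-exact family of rank two. If $V=\mathcal F_1$ is irreducible in $H$, then $V$ contains every line of $H$.

*Proof.* **Step 1: an inequality.** For distinct $u,v\in V$ and $P=u+v$,

$$
P\notin\mathcal F\quad\Longrightarrow\quad\langle\Pi_P,\Pi_Y\rangle\le1\ \text{ for all }Y\in\mathcal F_2. \tag{A.1}
$$

Indeed, the lines of the $\Pi_P$-face lie in $P$ and span it. By Lemma 13, the projections of the planes of this face commute with $\Pi_P$. The maximum of $\langle\Pi_P,\Pi_Y\rangle$ is therefore an integer, and it is less than two if $P\notin\mathcal F$. This step does not use irreducibility.

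**Step 2: joins are feasible.** Suppose that $u,v\in V$ are distinct and $P=u+v\notin\mathcal F$. If $u\oplus n\in\mathcal F$, then (A.1) gives $n\perp P$.

For $C=\Pi_P+\frac12\Pi_n$, the line $v$ is optimal and $u\oplus n$ has value $3/2$. So $v$ lies in a feasible plane of value at least $3/2$. By (A.1), this plane contains $n$. Hence $v\oplus n\in\mathcal F$.

By symmetry, $u$ and $v$ have the same orthogonal extensions $n$. Let $N$ be their span; it is nonzero and orthogonal to $P$. Consider any $w\in V$.

- If $w\in\{u,v\}$, then $w\perp N$.
- If $u+w$ or $v+w$ is infeasible, then (A.1) for that pair gives $w\perp N$.
- Otherwise, $w\subseteq(u+N)\cap(v+N)=N$.

This contradicts irreducibility. Thus any two distinct lines of $V$ span a feasible plane.

**Step 3: three-dimensional sections.** Let $T$ be a three-dimensional subspace such that $V_T=\{v\in V:v\subseteq T\}$ is irreducible in $T$. We show that $V_T$ contains every line of $T$. Throughout this step we work inside $T$.

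By Step 2, the members of $\mathcal F$ contained in $T$ form the $\Pi_T$-face, which is greedy-exact. Taking orthogonal complements of its lines and planes gives another greedy-exact family of rank two, as one sees by replacing $A$ with $-A$.

Let two distinct feasible planes of $T$ meet in a line $x$. If $x\notin V_T$, then (A.1) for the complementary family gives

$$
1\ge\langle I-\Pi_x,I-\Pi_u\rangle=1+\langle x,u\rangle^2\qquad\text{for all }u\in V_T.
$$

This is impossible because $V_T$ spans $T$. Hence intersections of feasible planes are feasible.

View $V_T$ as a set of points in the real projective plane. If it contains four points in general position, then repeated joins and intersections produce every point with rational coordinates in that projective frame. This is the classical Möbius net [2]. These points are dense and $V_T$ is closed, so we are done.

Otherwise, all but one point of $V_T$ are collinear. To see this, take a triangle in $V_T$. Every further point must lie on a side, and further points on two different sides would give four points in general position.

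So $V_T=V_0\cup\{w\}$, where $V_0$ spans a plane $P$ not containing $w$. The only feasible planes of $T$ are $P$ and the planes $v+w$ with $v\in V_0$. Indeed, a feasible plane $Y\ne P$ meets $P$ in some $v\in V_0$. For another $v'\in V_0$, the intersection $Y\cap(v'+w)$ is a feasible line different from $v'$, so it is $w$.

Let $n$ be a unit normal of $P$, and let $n'$ be its projection onto $w^\perp$. Irreducibility gives $n'\ne0$. Choose distinct $v_1,v_2\in V_0$, and let $y_i$ be a unit normal of $v_i+w$. Then $y_1,y_2$ form a basis of $w^\perp$.

For a vector $z\in w^\perp$, put $A_z=\frac12(nz^\top+zn^\top)$. Every line of $V_T$ has value zero, so every such line is optimal. A plane with unit normal $y$ has value

$$
\operatorname{tr}A_z-\langle n,y\rangle\langle z,y\rangle.
$$

At $z=n'$, the subtracted term is $\|n'\|^2$ for $P$ and $\langle n',y_i\rangle^2$ for $v_i+w$. The latter is strictly smaller for at least one $i$. Thus $P$ is not optimal for $z$ near $n'$.

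Both $v_1$ and $v_2$ must extend to optimal planes, so both planes $v_i+w$ are optimal. Consequently,

$$
\langle n',y_1\rangle\langle z,y_1\rangle=\langle n',y_2\rangle\langle z,y_2\rangle
$$

on an open set of $z\in w^\perp$. Linear independence gives $\langle n',y_1\rangle=\langle n',y_2\rangle=0$. Hence $n'=0$, a contradiction.

**Step 4: the whole space.** For every subspace $0\ne W\subsetneq H$, irreducibility supplies a line of $V$ that is neither contained in $W$ nor orthogonal to it. Starting from a line of $V$ and applying this twice gives a subspace $T$ as in Step 3.

Let $W\supseteq T$ be a maximal subspace all of whose lines are in $V$. If $W\ne H$, choose $v\in V$ neither contained in $W$ nor orthogonal to it. Every line of $W+v$ lies in $P+v$ for some plane $P\subseteq W$ containing $\Pi_Wv$. Step 3 applies to $P+v$, so every line of $W+v$ is in $V$. This contradicts maximality. ∎

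We next pass from families to functions.

**Lemma 15.** Let $d=\dim H\ge3$. Let $f$ be greedy-exact of rank at least two, and suppose that its feasible lines are irreducible in $H$. Then there is a symmetric $B$ with $f(u)=\langle B,\Pi_u\rangle$ for every line $u$.

*Proof.* Truncate $f$ to rank two. By Lemmas 12(b) and 14, the feasible lines are dense.

Let $h$ be the value function of $f$ on lines, and let $S(A)$ be the set of optimal lines. If some $S(A)$ contains every line, take $B=h(A)I-A$. Otherwise, Lemmas 12(c) and 14 show that every $S(A)$ is reducible. We derive a contradiction.

By density, the convex hull of finitely many feasible $\Pi_u$ contains a neighborhood of $I/d$ among the symmetric matrices of trace one. Hence there are constants $c>0$ and $c'$ such that

$$
h(A)-\langle A,M\rangle\ge c\|A\|_F-c'
$$

for all traceless $A$ and all trace-one $M$ near $I/d$. The left side is unchanged when a multiple of $I$ is added to $A$. It therefore has a global minimizer $A_M$, and these minimizers can be chosen uniformly bounded. The subdifferential formula gives

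$$
M\in\operatorname{conv}\{\Pi_u:u\in S(A_M)\}. \tag{A.2}
$$

Put $A_0=A_{I/d}$. Choose $0\ne W_0\subsetneq H$ such that each line of $S(A_0)$ lies in $W_0$ or $W_0^\perp$.

There is an orthonormal basis in which every entry in the first row of $\Pi_{W_0}$ is nonzero: take the first vector outside $W_0\cup W_0^\perp$ and complete it generically. In this basis, the only diagonal projections commuting with $\Pi_{W_0}$ are $0$ and $I$.

Let $D$ be diagonal and traceless with distinct entries, and put $M_\varepsilon=I/d+\varepsilon D$ for small $\varepsilon>0$. The lines of $S(A_{M_\varepsilon})$ lie in $W_\varepsilon\cup W_\varepsilon^\perp$ for some $0\ne W_\varepsilon\subsetneq H$. By (A.2), $\Pi_{W_\varepsilon}$ commutes with $M_\varepsilon$. So $W_\varepsilon$ is one of the finitely many coordinate subspaces.

By Carathéodory's theorem, (A.2) can be written with a fixed number of terms. Pass to a sequence $\varepsilon\to0$ along which $W_\varepsilon=W$ is constant, $A_{M_\varepsilon}\to A'$, and the terms converge. After dropping zero terms, we obtain

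$$
I/d=\sum_j\mu_j\Pi_{u_j},\qquad \mu_j>0,\qquad u_j\in S(A'),
$$

with each $u_j$ in $W$ or $W^\perp$. By the choice of $A_0$,

$$
\sum_j\mu_jf(u_j)=h(A')-\langle A',I/d\rangle\ge h(A_0)-\langle A_0,I/d\rangle.
$$

Thus $\sum_j\mu_jf_{A_0}(u_j)\ge h(A_0)$, and every $u_j$ belongs to $S(A_0)$.

The vectors $u_j$ span $H$ and are eigenvectors of both $\Pi_W$ and $\Pi_{W_0}$. These projections therefore commute, contrary to the choice of basis. ∎

### A.3 The classification

**Lemma 16.** A block sum is greedy-exact if and only if its skeleton is well-layered.

*Proof.* For $\lambda=(\lambda^i_j)_{i\le m,\,j\le s_i}$, define

$$
\Omega_\lambda(n)=\omega(n)+\sum_i\sum_{j\le n_i}\lambda^i_j.
$$

Call $\lambda$ *good* if there is a chain $n^0\le\dots\le n^r$ in which each $n^k$ is a feasible maximizer of $\Omega_\lambda$ subject to $\sum_in_i=k$. The good vectors form a closed set.

Given $A$, let $A_i$ be its compression to $W_i$. Each block has an optimal flag for $A_i$. Let $\lambda^i_j$ be the gain at its $j$-th step. The best value of $f_A$ with dimension vector $n$ is $\Omega_\lambda(n)$, and it is attained by a sum of members of these flags. Hence $f_A$ has an optimal flag exactly when $\lambda$ is good.

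The $A_i$ can be chosen independently. Let $\Gamma_i$ be the closure of the set of possible vectors $\lambda^i$.

- For a principal block, the gains are the leading eigenvalues of $A_i+B_i$. So $\Gamma_i$ consists of all nonincreasing vectors.
- For a single-choice block, $\Gamma_i=\mathbb R$.
- For a planar block, adding $tI$ shifts both gains by $t$. Their difference is $2\max_u(\varphi_i)_{A_i}(u)-\operatorname{tr}A_i-\varphi_i(W_i)$, which is continuous and unbounded above. Its infimum is $0$ in the balanced case and $-\infty$ in the unbalanced case. So $\Gamma_i$ is $\{\lambda_1\ge\lambda_2\}$ or $\mathbb R^2$, respectively.

Thus $f$ is greedy-exact exactly when every vector in $\prod_i\Gamma_i$ is good.

For the skeleton with weights $\eta$, list the weights of each $E_i$ in nonincreasing order. For an unbalanced block, use the order $e_i,e_i'$ instead. The resulting $\lambda$ ranges over exactly $\prod_i\Gamma_i$. The best value with count vector $n$ is again $\Omega_\lambda(n)$, attained by initial segments of these lists. So an optimal chain of sets exists exactly when $\lambda$ is good. Proposition 2, applied to coordinate subspaces, completes the proof. ∎

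**Lemma 17.** Let $f$ be greedy-exact. Let $W$ be a minimal nonzero subspace invariant under $\Pi_X$ for all feasible $X$. Then there are a block $(W,\varphi)$ and a function $\chi$ with values in $\mathbb R\cup\{-\infty\}$ such that

$$
f(X\oplus X')=\varphi(X)+\chi(\dim X,X')\qquad(X\subseteq W,\ X'\subseteq W^\perp). \tag{A.3}
$$

*Proof.* Every feasible subspace splits along $W\oplus W^\perp$. If all of them are orthogonal to $W$, use a principal block of capacity zero. Assume otherwise.

For a symmetric $A'$ on $W^\perp$, define the following u.s.c. function on $\mathcal L(W)$, with $\max\emptyset=-\infty$:

$$
p_k^{A'}(X)=\max\{f(X\oplus X')+\langle A',\Pi_{X'}\rangle:\ X'\subseteq W^\perp,\ \dim X+\dim X'=k\}.
$$

We will construct $\varphi$ and prove that, for all $k\le r$ and all $A'$,

$$
p_k^{A'}(X)=\varphi(X)+c_k^{A'}(\dim X), \tag{A.4}
$$

where the constants may be $-\infty$. This suffices. For fixed $X$, the map $A'\mapsto p_k^{A'}(X)$ is the value function of $X'\mapsto f(X\oplus X')$ in dimension $k-\dim X$. Hence Lemma 11(c) turns (A.4) into (A.3).

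**Step 1: construction of the block.** Let $\kappa_k$ be the maximum of $\dim(X\cap W)=\langle\Pi_W,\Pi_X\rangle$ over feasible $X$ of dimension $k$. Let $g$ be the $\Pi_W$-face of $f$.

An optimal flag of $g$ shows that $\kappa_{k+1}-\kappa_k\in\{0,1\}$. Put $s=\kappa_r$. For $0\le j\le s$, let $k_j$ be the first $k$ with $\kappa_k=j$.

Define an objective $\psi$ of rank $s$ on $W$ by $\psi(X)=p^0_{k_j}(X)$ for $\dim X=j\le s$. If $(X_k)$ is an optimal flag of $g$ for $A\oplus0$, then $(X_{k_j}\cap W)_j$ is an optimal flag for $\psi_A$. Thus $\psi$ is greedy-exact.

The set $V$ of feasible lines of $\psi$ is irreducible in $W$. Otherwise, a nonempty part of $V$ would span a subspace $W'\subsetneq W$ and be orthogonal to the rest of $V$. Then $\Pi_{W'}$ commutes with the projection of every feasible subspace of dimension at most $k_1$. Also, $W'$ lies in the span of the feasible subspaces of dimension $k_1$. Lemma 13, applied to the closure of the feasible family, makes $W'$ invariant under all feasible projections. This contradicts the minimality of $W$.

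We now define a block of capacity $s$ with $\varphi=\psi$ on lines. It is single-choice if $s=1$, and planar if $s=\dim W=2$. In the remaining case, $s\ge2$ and $\dim W\ge3$. Lemma 15 then gives $\psi(u)=\langle B,\Pi_u\rangle$, and we take the principal block with this $B$.

**Step 2: the base of the induction.** For $k<k_1$, the function $p_k^{A'}$ is finite only at $0$, so (A.4) holds.

Let $k=k_1$, and let $G_j(A,A')$ be the optimal value of $g_{A\oplus A'}$ in dimension $j$. Almost everywhere, the gradient of $G_k-G_{k-1}$ is the projection onto the line added at step $k$ of an optimal flag. This line lies in $W$. Hence $G_k-G_{k-1}$ does not depend on $A'$.

Since $G_{k-1}$ does not depend on $A$, the difference $G_k(A,A')-G_k(A,0)$ depends only on $A'$. Its two terms are the value functions of $p_k^{A'}$ and $\psi$ on lines. Lemma 11(c) proves (A.4) for $k=k_1$.

**Step 3: the induction step.** Fix $A'$ and $k_1\le k<r$. Put $p=p_k^{A'}$ and $q=p_{k+1}^{A'}$, and assume (A.4) for $p$. Each of $p,q$ is finite on some nonzero subspace. In this step, maximizers are taken over all of $\mathcal L(W)$ unless stated otherwise.

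A maximizer of $q_A$ lifts to a $(k+1)$-dimensional maximizer of $f_{A\oplus A'}$, which lies in an optimal flag. Therefore:

> **(L)** Every maximizer $Y$ of $q_A$ contains a maximizer $X$ of $p_A$ with $\dim Y-\dim X\le1$.

*Single-choice block.* For any $A$ and sufficiently large $t$, all maximizers of $p_{A+tI}$ and $q_{A+tI}$ are lines. By (L), the restrictions of $p_A$ and $q_A$ to lines have a common maximizer. Lemma 11(c) and (d) prove (A.4) for $q$.

*Principal block.* Subtract $\langle B,\Pi_X\rangle$ from both $p$ and $q$; this preserves (L). Now $p$ depends only on the dimension, so every maximizer of $p_A$ is invariant under $A$. We claim that the same holds for $q_A$.

Suppose that a maximizer $Y$ of $q_A$ is not invariant, and put $K=\{y\in Y:Ay\in Y\}\subsetneq Y$. For every positive semidefinite $D$ supported on $Y$, the subspace $Y$ also maximizes $q_{A+D}$. By (L), it contains a maximizer $X_D$ of $p_{A+D}$ of codimension at most one.

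Since $X_D$ is invariant under $A+D$, we have $X_D\subseteq K$, and hence $X_D=K$. Taking $D=0$ and then arbitrary $D$, we see that $K$ is invariant under all these $D$. Thus $K=0$ and $Y$ is a line.

It follows that $0$ maximizes $p_{A+t\Pi_Y}$ for every $t\ge0$. This fails for large $t$, since $p$ is finite on some subspace containing $Y$. The claim follows.

For skew-symmetric $N$, put $A_t=e^{tN}Ae^{-tN}$. By the envelope rule, the derivative of $h_q(A_t)$ is almost everywhere

$$
\operatorname{tr}\big(N(A_t\Pi_Y-\Pi_YA_t)\big)=0,
$$

where $Y$ maximizes $q_{A_t}$. Thus $h_q$ is invariant under rotations of $W$. By Lemma 11(c), so is $q$. Hence $q$ depends only on the dimension, which proves (A.4).

*Planar block.* We carry one more statement through the induction.

> **(J)** There is no $A$ for which the maximizers of $p_A$ are exactly $0$ and $W$.

It holds for $k=k_1$, where $p(W)=-\infty$. Suppose that it holds for $p$ but fails for $q$ at $A$. Then $0$ maximizes $q_{A+D}$ for all small traceless $D$. By (L), it also maximizes $p_{A+D}$.

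Applying (L) to $Y=W$ shows that $W$ or a line maximizes $p_A$. By (J), some line $u$ does. The perturbation $D=\varepsilon(2\Pi_u-I)$ then makes $u$ better than $0$, a contradiction. So (J) holds for $q$.

If $q=-\infty$ on all lines, then (A.4) is immediate. Assume otherwise. Then $p$ is also finite on some line. If it were not, (J) would force $W$ to be its only feasible subspace. By (L) and Lemma 11(c), the same would then hold for $q$.

Let $\alpha$ and $\beta$ be the value functions of $p$ and $q$ on lines. Put

$$
a(A)=p(0)-\alpha(A),\qquad b(A)=\beta(A)-q(W)-\operatorname{tr}A,
$$

allowing $a=-\infty$ and $b=+\infty$.

For $t>a(A)$, the subspace $0$ does not maximize $p_{A+tI}$. For $t<a(A)$, it is the only maximizer. Indeed, all lines are then worse than $0$; if $W$ were a maximizer, decreasing $t$ until $0$ and $W$ tie would violate (J).

Similarly, $W$ does not maximize $q_{A+tI}$ for $t<b(A)$, and it is the only maximizer for $t>b(A)$. Property (L) therefore gives $a\le b$.

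If $a(A)<b(A)$, apply (L) at a value of $t$ between them. Then $X\ne0$ and $Y\ne W$, so $p_A$ and $q_A$ have a common optimal line.

It remains to examine $\mathcal K=\{A:a(A)=b(A)\}$. If it is nonempty, it is the zero set of the nonnegative convex function $b-a$. So it is closed and convex, and its boundary has measure zero. By Lemma 11(d), $\alpha-\beta$ is locally constant outside $\mathcal K$.

Suppose that $\mathcal K$ has an interior point $A$. On $\mathcal K$, the sum $\alpha+\beta$ is affine with gradient $I$. Both summands are convex, so both are affine there. Their gradients are $\Pi_u$ and $\Pi_v$ for an orthonormal basis $u,v$ of $W$.

Put $D=uv^\top+vu^\top$. The derivative of $\alpha-\beta$ in the direction $D$ vanishes almost everywhere. Hence $\alpha-\beta$ is invariant under translation by $\mathbb RD$. It is not locally constant at $A$, so it is not locally constant at any $A+tD$. This whole line therefore lies in $\mathcal K$, and $\alpha$ is constant on it.

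For each $x\in V$ and all real $t$, we now have

$$
\alpha(A)=\alpha(A+tD)\ge p_A(x)+2t\langle x,u\rangle\langle x,v\rangle.
$$

Here $p_A(x)$ is finite by (A.4). Thus $V\subseteq\{u,v\}$, contradicting irreducibility.

So $\mathcal K$ has measure zero. By Lemma 11(c) and (d), $q$ and $p$ differ by a constant on lines. This proves (A.4). ∎

**Proof of Theorem 5.** Sufficiency is part of Lemma 16.

For necessity, decompose $\mathbb R^d$ orthogonally into minimal nonzero subspaces $W_i$ invariant under all feasible projections. This is possible because the projections are symmetric. Every feasible subspace splits along this decomposition.

Lemma 17 supplies a block $(W_i,\varphi_i)$ for each $i$. By (A.3), $f(\bigoplus_iX_i)=-\infty$ whenever some $\varphi_i(X_i)=-\infty$.

When all $\varphi_i(X_i)$ are finite, consider $f(\bigoplus_iX_i)-\sum_i\varphi_i(X_i)$. By (A.3), it is unchanged if one $X_i$ is replaced by another $\varphi_i$-feasible subspace of the same dimension. It is therefore a function $\omega$ of the dimension vector. This gives (3.1), and Lemma 16 shows that the skeleton is well-layered. ∎

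### A.4 Two dimensions

We use Gleason's theorem in the following form [9]. If $d\ge3$ and a bounded function on the unit sphere of $\mathbb R^d$ has the same sum on every orthonormal basis, then it is a quadratic form. The theorem is usually stated for nonnegative functions; the bounded case follows by adding a constant.

**Proof of Theorem 6.** Statement 2 implies statement 1 by taking leading eigenvectors of $A+B$. Assume statement 1.

**Step 1: rotating one direction.** Fix a plane $P$ and subspaces $Z\subseteq Z'\subseteq P^\perp$ of dimensions $k-1$ and $l-1$. We claim that

$$
f(Z\oplus u)-f(Z'\oplus u)\quad\text{is independent of the line }u\subseteq P. \tag{A.5}
$$

Put $U=Z'\oplus P$ and $T=U\ominus Z$. Apply Lemma 11(b) in both dimensions with $C=\Pi_Z-\Pi_{U^\perp}$. This shows that statement 1 remains true on the subspaces between $Z$ and $U$.

For a line $x\subseteq T$, define $F(x)=f(Z\oplus x)$ and $G(x)=f(U\ominus x)$. Then, for every symmetric $A$ on $T$, there are *orthogonal* lines $a$ and $b$ maximizing $F_A$ and $G_{-A}$, respectively.

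Let $u=u(\theta)$ run around the unit circle of $P$ at unit speed, and let $y=du/d\theta$. For a positive integer $t$, put

$$
A=t(\Pi_u-\Pi_y),\qquad \Delta_t(\theta)=h_F(A)-h_G(-A).
$$

Comparing $a$ with $u$ and $b$ with $y$ gives

$$
0\le\varepsilon_a:=t(1-\langle a,u\rangle^2)\le F(a)-F(u),\qquad
0\le\varepsilon_b:=t(1-\langle b,y\rangle^2)\le G(b)-G(y).
$$

Thus $\varepsilon_a,\varepsilon_b$ are uniformly bounded. For fixed $\theta$, the lines $a,b$ converge to $u,y$ as $t\to\infty$. Upper semicontinuity then gives $\varepsilon_a,\varepsilon_b\to0$.

We also have $F(u)\le h_F(A)-t\le F(a)$, and similarly for $G$. Hence $\Delta_t(\theta)\to F(u)-G(y)$.

Let $Q=I-\Pi_a-\Pi_b$, which is a projection because $a\perp b$. We have $dA/d\theta=2t(uy^\top+yu^\top)$. For almost every $\theta$, the envelope rule gives

$$
\Delta_t'(\theta)=4t\big(\langle a,u\rangle\langle a,y\rangle+\langle b,u\rangle\langle b,y\rangle\big)=-4t\langle Qu,Qy\rangle.
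$$

Since $t\|Qu\|^2\le\varepsilon_a$ and $t\|Qy\|^2\le\varepsilon_b$, we get $|\Delta_t'(\theta)|\le4\sqrt{\varepsilon_a\varepsilon_b}$. Integrating and using bounded convergence shows that $F(u)-G(y)$ is constant in $\theta$. This is (A.5).

**Step 2: a function on lines.** Let $u,v$ be distinct lines. Consider $f(Z\oplus u)-f(Z\oplus v)$ for $Z\perp u,v$ of dimension $k-1$ or $l-1$. By (A.5), this difference is the same for two such subspaces when one contains the other.

The inclusion graph of these subspaces is connected. Indeed, two $(k-1)$-dimensional subspaces can be joined by exchanging one direction at a time, and each consecutive pair lies in an $(l-1)$-dimensional one. So the difference is a number $\delta(u,v)$ independent of $Z$. Put $\delta(u,u)=0$.

Since $k-1\le d-3$, any three lines have a common orthogonal $Z$ of dimension $k-1$. Hence $\delta(u,v)+\delta(v,w)=\delta(u,w)$. It follows that $\delta(u,v)=\sigma(u)-\sigma(v)$ for a bounded function $\sigma$ on lines.

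**Step 3: applying Gleason's theorem.** Let $u,v$ and $u',v'$ be orthonormal bases of a plane $P$. Choose a line $w\perp P$ and a subspace $Z\perp P+w$ of dimension $l-2$. Step 2 gives

$$
\begin{aligned}
f(Z\oplus P)-f(Z\oplus v\oplus w)&=\sigma(u)-\sigma(w),\\
f(Z\oplus P)-f(Z\oplus v'\oplus w)&=\sigma(u')-\sigma(w),\\
f(Z\oplus v\oplus w)-f(Z\oplus v'\oplus w)&=\sigma(v)-\sigma(v').
\end{aligned}
$$

Therefore $\sigma(u)+\sigma(v)=\sigma(u')+\sigma(v')$.

Any two orthonormal bases are related by sign changes and rotations of pairs of basis vectors. So $\sigma$ has the same sum on all of them, and Gleason's theorem gives $\sigma(u)=\langle B,\Pi_u\rangle$.

By Step 2, $f(X)-\langle B,\Pi_X\rangle$ is unchanged when one direction of $X$ is exchanged. It is therefore constant in each of the two dimensions. ∎

### A.5 The examples

**Proof of Corollary 7.** Every line is feasible, so the decomposition in Theorem 5 has one block. Its dimension is at least three and its capacity is at least two, so it is principal. The converse follows by taking leading eigenvectors of $A+B$. ∎

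**Proof of Corollary 8.** An affine $\rho$ gives PCA or a constant objective. Conversely, assume that nested maximizers always exist and that $\rho$ is not constant.

Let $u$ be uniform on the unit sphere. For a continuous function $w$ on the sphere, put

$$
(Tw)(X)=\mathbb E\big[\rho(\|\Pi_Xu\|^2)\,w(u)\big].
$$

Approximate a probability measure weakly by empirical measures. The corresponding averages of $\rho(\|\Pi_Xu\|^2)$ converge uniformly in $X$, and the existence of nested maximizers passes to uniform limits. So $Tw$ has nested maximizers whenever $w>0$. Adding a constant to $w$ changes $Tw$ by a constant in each dimension. Thus $Tw$ has nested maximizers for every continuous $w$.

Let $w_A(u)=u^\top Au$ and $\dim X=j\in\{k,l\}$. Put $\tau=\|\Pi_Xu\|^2$. Invariance under the orthogonal groups of $X$ and $X^\perp$ gives

$$
(Tw_A)(X)=a_j\langle A,\Pi_X\rangle+b_j\operatorname{tr}A,
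$$

where

$$
a_j=\mathbb E\Big[\rho(\tau)\Big(\frac{\tau}{j}-\frac{1-\tau}{d-j}\Big)\Big]=\frac{d}{j(d-j)}\operatorname{Cov}(\rho(\tau),\tau).
$$

This is positive, because $\tau$ has support $[0,1]$ and $\rho$ is continuous, nondecreasing and nonconstant.

The nested maximizers of $T(w+w_A)$ now show that $X\mapsto(Tw)(X)/a_{\dim X}$ satisfies statement 1 of Theorem 6. So $Tw$ is affine in $\Pi_X$ on $\mathcal L_k(\mathbb R^d)$.

Let $w$ run through probability densities concentrating at a unit vector $e$. The affine functions form a finite-dimensional space, so the limit $\rho(\|\Pi_Xe\|^2)$ is also affine in $\Pi_X$.

Choose a unit vector $e'\perp e$ and a subspace $Z\perp e,e'$ of dimension $k-1$. Restricting to $X=Z\oplus(\cos\theta\,e+\sin\theta\,e')$ gives

$$
\rho(\cos^2\theta)=c_0+c_1\cos2\theta+c_2\sin2\theta.
$$

The left side is even in $\theta$, so $c_2=0$ and $\rho$ is affine. ∎

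**Proof of Corollary 9.** Statement 2 clearly implies statement 1.

Assume statement 1, and apply Theorem 5 to $\mathcal L(V)$ truncated to rank two. Every line of $V$ lies in a block. A principal block containing such a line has all its lines feasible, so it is one-dimensional. A single-choice block contains at most one line of $V$, since two would span a feasible plane. Hence $V$ is an orthogonal union of single lines and planar sets.

Suppose that a planar set $V'$ with span $W$ is not scalable. By separation, there is a traceless $A$ supported on $W$ with $\langle A,\Pi_v\rangle\le-1$ for all $v\in V'$. Run the algorithm with $A-\frac12\Pi_{W^\perp}$.

There is a line of $V$ outside $W$, so the first step selects a line in $W^\perp$ of value $-1/2$. The second step gains at most $-1/2$. But $W$ is feasible and has value zero. This contradiction proves statement 3.

Finally, assume statement 3. Give each planar set the function that is zero on its lines and $-\infty$ on other lines. Scalability gives $\gamma=0$. Treat the single lines as principal blocks with $B=0$, and the orthogonal complement of the span of $V$, if nonzero, as a block of capacity zero. Then $\mathcal L(V)$ is a block sum whose skeleton is identically zero. Theorem 5 gives statement 2. ∎

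**Proof of Corollary 10.** The stated families describe PCA on $W$, so they are greedy-exact.

Conversely, apply Theorem 5 to $\mathcal F$. Every line of a feasible subspace is feasible, and hence lies in a block. So each feasible subspace lies in a single block.

Let $Y$ be a feasible plane in a block $W$. Suppose that a feasible line $u$ lies in another block. For $A=\frac32\Pi_u+\Pi_Y$, the first greedy step selects $u$. Every feasible plane containing $u$ has value $3/2$, whereas $Y$ has value $2$. This is a contradiction.

Thus all feasible subspaces lie in $W$. If this block is principal, all its subspaces of dimension at most $r$ are feasible. If it is planar, then $W=Y$, and the conclusion follows because $\mathcal F$ is a lower set. ∎
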